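# The Price of a Linear Actor: Regret Bounds for Idealized HyperActorCritic in Continuous-Action Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

HyperDQN (Li et al., 2022) draws approximate posterior samples of a value function from a linear hypermodel. Its continuous-control version, HyperActorCritic (HAC), also makes the action an affine function of the random index. We show that this second design limits exploration even when the critic is exact and the actor is globally optimized. Our setting is the one-step problem with fixed Lipschitz features, where the governing quantity is the *barrier* $B$: the largest drop in reward along a straight path to the best action. For $B$ between $T^{-1/2}\operatorname{polylog}T$ and $1/4$, we prove three results on the worst-case regret over $T$ rounds. First, the exact posterior gives regret $\Omega(BT)$. Second, the best deterministic nondecreasing inflation of the posterior gives $\widetilde\Theta(B^{1/2}T^{3/4})$. Third, the best critic that has the posterior mean and polynomially bounded variance gives $\widetilde\Theta(B^{1/3}T^{2/3})$, even if it may be nonlinear and adaptive. The lower bounds use a scalar action and two features. The upper bounds hold in every action dimension, with polynomial dependence on the number of features. When there is no barrier, an inflated posterior lets the affine actor attain $\widetilde O(\sqrt T)$.

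## 1 Introduction

Randomized value functions explore by sampling a plausible $Q$-function and acting greedily on it. HyperDQN (Li et al., 2022) makes the sampling step cheap with a linear hypermodel, which turns a Gaussian index $z$ into the last layer of the $Q$-network. Theorem 1 of that paper shows that, in linear regression, the trained hypermodel has the posterior mean and, in expectation, the posterior covariance.

With continuous actions, the greedy step is expensive too. Li et al. (2022, Appendix E.5) therefore propose HAC, in which a second hypermodel generates the last layer of an actor. Actor and critic share the index, and the actor is trained to maximize the critic on average over $z$. With a linear hypermodel, the action at a given state is an affine function of $z$, mapped into the action set.

The natural way to improve HAC is to improve its posterior approximation. We ask how much this can achieve. To answer, we give HAC a correct feature map, a perfect critic and a global optimizer, and we study the one-step problem. Two obstacles remain.

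1) **An affine actor cannot jump between good actions.** To try two separated actions, it must often play the poor actions between them. It stops doing so once its uncertainty falls below the depth $B$ of the valley, even if it cannot yet tell which side is better.

2) **Inflating the critic is costly elsewhere.** A larger variance keeps the actor crossing valleys, but it causes excessive exploration on problems that have none.

We determine the resulting trade-off up to logarithmic factors and factors of the feature dimension $d$. The first three statements below assume $T^{-1/2}\operatorname{polylog}T\le B\le1/4$.

- First, with the exact posterior, HAC has regret $\Omega(BT)$. Its Bayesian regret under the correct Gaussian prior is linear (Theorem 1).
- Second, under the best deterministic nondecreasing inflation schedule, the worst-case regret is of order $B^{1/2}T^{3/4}$ (Theorems 1 and 3).
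- Third, no critic with the posterior mean and polynomially bounded variance improves on $B^{1/3}T^{2/3}$. An explore-then-commit schedule attains this rate (Theorems 2 and 3).
- Finally, suppose the actor may also be any $L$-Lipschitz function of the index. The second rate then becomes $(B/L)^{1/2}T^{3/4}$, as long as this exceeds $\sqrt T\operatorname{polylog}T$. If $B=0$ or $L\ge\sqrt T$, suitable inflation gives regret $\widetilde O(d^{3/2}\sqrt T)$, the usual guarantee for linear Thompson sampling.

## 2 Background

**Continuous-action bandits.** We consider reinforcement learning with one state and one step per episode. In round $t=1,\dots,T$, where $T\ge3$, the agent picks $a_t\in\mathcal A=[-1,1]^k$ and observes $y_t=Q(a_t)+\omega_t$. The noises $\omega_t\sim\mathcal N(0,1)$ are independent. The regret is
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\Big(\max_aQ(a)-Q(a_t)\Big).$$

**Assumption 1.** *We have $Q(a)=\phi(a)^\top\theta^\star$ with $\|\theta^\star\|\le1$. The known feature map $\phi:\mathcal A\to\mathbb R^d$ satisfies $\|\phi(a)\|\le1$ and $\|\phi(a)-\phi(a')\|\le\Lambda\|a-a'\|_\infty$ for some $\Lambda\ge1$.*

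Actions outside $\mathcal A$ are clipped coordinatewise, and we extend $\phi$ to $\mathbb R^k$ accordingly. The notation $\widetilde O$ hides logarithms of $T$, $d$ and $\Lambda$.

**Bayesian linear regression.** Under the prior $\mathcal N(0,I)$, the posterior before round $t$ is $\mathcal N(\hat\theta_t,V_t^{-1})$, where
$$V_t=I+\sum_{s<t}\phi(a_s)\phi(a_s)^\top,\qquad\hat\theta_t=V_t^{-1}\sum_{s<t}\phi(a_s)y_s .$$
Write $\hat Q_t=\phi^\top\hat\theta_t$ and $\rho=1+\sqrt{d\log(1+T/d)+2\log T}$. We use two results of Abbasi-Yadkori et al. (2011, Theorem 2 and Lemma 11), which hold for every agent:
$$\mathbb P\big(\|\hat\theta_t-\theta^\star\|_{V_t}\le\rho\ \text{ for all }t\le T\big)\ge1-1/T,\tag{2.1}$$
$$\sum_{t\le T}\|\phi(a_t)\|^2_{V_t^{-1}}\le2d\log(1+T/d).\tag{2.2}$$

**Barrier.** We say that $Q$ has *barrier at most $B$* if it has a maximizer $a^\star$ such that
$$Q(y)\ge Q(a)-B\quad\text{for all }a\in\mathcal A\text{ and all }y\text{ on the segment }[a,a^\star].$$
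Concave and quasi-concave rewards have barrier $0$. Every reward under Assumption 1 has barrier at most $2$.

## 3 Related Work

**Hypermodels.** Dwaracherla et al. (2020) use hypermodels for exploration in bandits, and Li et al. (2022) carry them to deep reinforcement learning. HyperAgent (Li et al., 2024) has a tabular regret guarantee with logarithmic index dimension. Janz et al. (2026) give upper and lower bounds on the ensemble size needed in linear bandits. These guarantees assume that each sampled function is maximized exactly. We know of no earlier regret analysis of the HAC actor objective.

**Approximate Thompson sampling.** With exact maximization and an inflated posterior, linear Thompson sampling has regret $\widetilde O(d^{3/2}\sqrt T)$ (Agrawal & Goyal, 2013; Abeille & Lazaric, 2017). Hamidi & Bayati (2020) show that inflation can be necessary in high dimension. The closest negative result to ours is by Phan et al. (2019), who show that a small error in the posterior can cause linear regret. Namkoong et al. (2020) train a policy to imitate Thompson sampling and bound its regret through the imitation error. In our setting the posterior may be exact and the actor objective is solved globally. We also identify the best rates that a change of critic can achieve.

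**Restricted actors and proof tools.** An affine actor is an affine decision rule in the sense of Ben-Tal et al. (2004). Ciosek et al. (2019) discuss under-exploration by Gaussian actors. Our Lemma 1 adapts the familiar failure of the greedy algorithm after a warm start, studied quantitatively by Banihashem et al. (2023). Our Lemma 4 is an elementary, localized version of the logarithmic Besov inequalities of Kozono et al. (2002).

## 4 Methodology

### 4.1 The idealized agent

Let $z\sim\mathcal N(0,I_{N_z})$, with $N_z\ge d$ arbitrary. In round $t$, the critic is a map $z\mapsto\theta_t(z)\in\mathbb R^d$. An actor $g:\mathbb R^{N_z}\to\mathbb R^k$ is scored by
$$J_t(g)=\mathbb E_z\big[\phi(g(z))^\top\theta_t(z)\big].\tag{4.1}$$
This is the population form of objective (E.1) of Li et al. (2022). Given an actor class $\mathcal G$, the agent selects any $g_t\in\mathcal G$ with
$$J_t(g_t)\ge J_t^\star-1/T,\qquad J_t^\star:=\sup_{g\in\mathcal G}J_t(g).$$
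It then draws a fresh index $z_t$ and plays $a_t=\mathrm{clip}(g_t(z_t))$.

We consider two actor classes.

- $\mathcal G_{\rm aff}$ contains all affine maps, with no bound on the weights. This is the linear hypermodel.
- For $L\ge1$, $\mathcal G_L$ contains $\mathcal G_{\rm aff}$ and all maps whose coordinates are $L$-Lipschitz in $z$.

We also consider two kinds of critic.

- A *posterior critic with inflation $\beta_t$* is $\theta_t(z)=\hat\theta_t+A_tz$ with $A_tA_t^\top=\beta_t^2V_t^{-1}$. The case $\beta_t=1$ is the conclusion of Theorem 1 of Li et al. (2022) with its error term removed.
- A *centered critic* is any map with $\mathbb E_z\theta_t(z)=\hat\theta_t$ and $\mathbb E_z\|\theta_t(z)-\hat\theta_t\|^2\le T^{10}$. It may be nonlinear, randomized and dependent on the history.

### 4.2 Differences with Thompson sampling: how the affine actor fails

Take $k=1$ and a posterior critic. An affine actor has the form $\mu+\sigma\zeta$, where $\zeta=u^\top z$ for a unit vector $u$. Integrating by parts and optimizing over $u$ turns (4.1) into
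$$\mathbb E\,\hat Q_t(\mu+\sigma\zeta)+\beta_t\,\sigma\,\big\|\mathbb E\,\phi'(\mu+\sigma\zeta)\big\|_{V_t^{-1}} .$$
The actor is thus rewarded for uncertainty about the smoothed *slope* of $Q$. Uncertainty about the value of an action earns nothing by itself.

All our lower bounds use the following **two-peak problem**, with $k=1$, $d=2$ and $\Lambda=2$:
$$\phi_1(a)=\big(1-2|a+\tfrac12|\big)_+,\qquad\phi_2(a)=\big(1-2|a-\tfrac12|\big)_+ .\tag{4.2}$$
Both features are computed by a small ReLU network.

The intuition is as follows. Let the peaks have heights $B$ and $B+\Delta$, and let the critic have standard deviation $w$ on each height. A spread of $\sigma$ around a peak costs about $B\sigma$ and earns at most about $w\sigma$. The actor therefore turns greedy once $w\ll B$, which takes about $(\beta/B)^2$ observations. A gap $\Delta\approx B/\beta$ is still unresolved then, and a wrong choice costs $BT/\beta$. On other instances, inflation costs $\beta\sqrt T$. The two costs balance at $B^{1/2}T^{3/4}$.

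### 4.3 Lower bounds

Let $\mathrm{Reg}_B(T)$ be the supremum of an agent's regret on (4.2), over all $\|\theta^\star\|\le1$ with barrier at most $B$. The agent may know $B$ and $T$. Throughout, $c$ and $C$ denote positive absolute constants, which we do not optimize. Set
$$K=7\ \text{ for }\mathcal G_{\rm aff},\qquad K=7L+\sqrt{2\log T}\ \text{ for }\mathcal G_L .$$

**Theorem 1** (Posterior critics). *Let $B\le1/4$.*

*(a) Suppose the actor class is $\mathcal G_{\rm aff}$ and $\beta_t\equiv1$. If $B\ge C/\sqrt T$, then $\mathrm{Reg}_B(T)\ge cBT$. If instead $\theta^\star$ is drawn from $\mathcal N(0,I_2)$ and $T\ge C$, then the Bayesian regret on (4.2) is at least $cT$.*

*(b) Suppose the actor class is $\mathcal G_{\rm aff}$ or $\mathcal G_L$, and $B\ge CK\log T/\sqrt T$. For every deterministic nondecreasing schedule $(\beta_t)$,*
$$\mathrm{Reg}_B(T)\ge c\,(B/K)^{1/2}\,T^{3/4}.$$

Under such schedules and a constant barrier, an actor in $\mathcal G_L$ needs $L\ge\sqrt T/\operatorname{polylog}T$ to reach regret $\widetilde O(\sqrt T)$.

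One could instead keep the linear actor and redesign the critic, for example with heavy tails, a learned covariance or an MLP hypermodel. The next theorem limits every such design that is centered.

**Theorem 2** (Centered critics). *Suppose the actor class is $\mathcal G_{\rm aff}$ and $C\log T/\sqrt T\le B\le1/4$. For every sequence of centered critics,*
$$\mathrm{Reg}_B(T)\ge c\,B^{1/3}\,T^{2/3}\,(\log T)^{-1/6}.$$

The proofs are in Appendix A.

**Remark 1.** *Centering is needed in Theorem 2. An agent could set the critic's mean to a fresh sample from the inflated posterior and re-solve the actor in every round. This is ordinary Thompson sampling, and it restores the per-sample optimization that HAC is designed to avoid.*

**Remark 2.** *Both theorems also hold when clipping is replaced by $\tanh$. Compose the features (4.2) with $\operatorname{artanh}$, and the interaction is unchanged.*

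### 4.4 Theoretical guarantee

The rates in Theorems 1(b) and 2 are attained on every problem satisfying Assumption 1. Define
$$M=\lceil2\log_2(4\Lambda\rho T)\rceil,\qquad r=\sqrt{2\log(4M\rho T)},\qquad\beta_{\min}=32Mr\rho=\widetilde O(\sqrt d).$$

**Theorem 3.** *Let Assumption 1 hold, and let $Q$ have barrier at most $B\le2$. Use a posterior critic and the class $\mathcal G_L$, or the class $\mathcal G_{\rm aff}$ with the convention $L=1$.*

*(a) For every constant inflation $\beta\ge\beta_{\min}$,*
$$\mathrm{Reg}(T)\le3\beta d\sqrt{2T\log(1+T/d)}+\frac{2\beta_{\min}BT}{L\beta}+26 .$$
*In particular, $\beta=\beta_{\min}+(B/L)^{1/2}T^{1/4}$ gives regret $\widetilde O\big(d^{3/2}\sqrt T+d\,(B/L)^{1/2}T^{3/4}\big)$.*

*(b) Suppose $B\ge T^{-1/2}$, and let $n=\lceil(T/B)^{2/3}\rceil$. Set $\beta_t=\beta_{\min}+B\sqrt n$ for $t\le n$, and $\beta_t=0$ afterwards. Then $\mathrm{Reg}(T)=\widetilde O(d^{3/2}B^{1/3}T^{2/3})$.*

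The proof is in Appendix B. Its main step is to show that an error in the height of one action relative to another must appear in the smoothed slope somewhere between them. An affine actor placed there collects a large bonus and gives up at most about $B$ in true reward.

Only the true reward needs a small barrier. The sampled functions may have many peaks, and their maximizers may be discontinuous in $z$. Table 1 summarizes the results.

Table 1: Worst-case regret for fixed $d\ge2$, in the ranges of $B$ and $L$ stated in the theorems.

| Actor | Critic | Regret |
|---|---|---|
| Affine | Exact posterior | $\Omega(BT)$ |
| Affine | Best nondecreasing inflation | $\widetilde\Theta(B^{1/2}T^{3/4})$ |
| Affine | Best centered critic | $\widetilde\Theta(B^{1/3}T^{2/3})$ |
| Affine or $L$-Lipschitz | Best nondecreasing inflation | $\widetilde\Theta((B/L)^{1/2}T^{3/4})$ |
| Affine, with $B=0$ | Inflation $\beta_{\min}$ | $\widetilde O(\sqrt T)$ |

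## 5 Conclusion and Future Work

A linear hypermodel can represent the Gaussian posterior exactly, but a linear hypermodel in the actor cannot always make use of it. On one-step problems, better posterior approximation alone does not give HAC a $\sqrt T$ guarantee. With suitable inflation, a reward without a barrier or a sufficiently steep actor does.

Our lower bounds apply to any class of control problems that includes the one-step problems above. Our upper bounds do not cover longer horizons. Learned features, entropy regularization and inexact gradient training are not analyzed, and they remain open.

# Appendix

## A Proofs of the Lower Bounds

We work on the problem (4.2), whose peaks are $p_1=-1/2$ and $p_2=1/2$. Both features vanish outside $(-1,1)$, so (4.2) also gives the clipped features on all of $\mathbb R$. Define
$$\psi(a)=1-\phi_1(a)-\phi_2(a)=\min\{1,\ 2\operatorname{dist}(a,\{p_1,p_2\})\},\qquad G_{i,t}=\sum_{s<t}\phi_i(a_s)^2 .$$
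Since $\phi_1\phi_2=0$, we have $V_t=\operatorname{diag}(1+G_{1,t},1+G_{2,t})$. The letters $i,j$ always satisfy $\{i,j\}=\{1,2\}$.

We generate the rewards from two independent Brownian motions $W_1,W_2$. Let $Y_i(v)=\theta^\star_iv+W_i(v)$. When $\phi_i(a_t)>0$, set
$$y_t=\big(Y_i(G_{i,t+1})-Y_i(G_{i,t})\big)/\phi_i(a_t).$$
By the Markov property, $y_t$ has the correct conditional law. Moreover,
$$\hat\theta_{i,t}=Y_i(G_{i,t})/(1+G_{i,t}).$$
Let $U$ collect the remaining randomness: that of the agent, and the noise in rounds with $\phi(a_t)=0$.

### A.1 Agents that rarely reconsider

Fix $B$ and $n$. Call round $t$ *settled with leader $j$* if
$$\min\{G_{1,t},G_{2,t}\}\ge n,\qquad\hat\theta_{j,t}\ge B/2,\qquad\hat\theta_{j,t}-\hat\theta_{i,t}\ge n^{-1/2}.$$
Call it *corrective* if, in addition, $\phi_i(a_t)>0$.

**Lemma 1.** *There are absolute constants $c_0,c_1>0$ with the following property. Let $0<B\le1/4$ and $64/B^2\le n\le T'/24$, where $T'\le T$. Suppose that under $\theta^0=(B,B)$, an agent's expected number of corrective rounds among the first $T'$ is at most $c_0n$. Then there is an $i$ such that, for every $\Delta\in(0,n^{-1/2}]$, its regret under $\theta^0+\Delta e_i$ is at least $c_1\Delta T'$.*

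All these parameters have norm at most $1$ and barrier at most $B$.

*Proof.* We first work under $\theta^0$. Let $E_i$ be the event that no $t\le T'+1$ has $G_{i,t}\ge n>G_{j,t}$. The counts are nondecreasing, so at least one of $E_1,E_2$ occurs. Each action is chosen before its reward is seen, so $E_i$ is determined by $U$, $Y_j$ and the restriction of $Y_i$ to $[0,n]$.

For $l\in\{1,2\}$, let $F_l=\{|W_l(v)|\le3v/\sqrt n\text{ for all }v\ge n\}$. Time inversion and the reflection principle give $\mathbb P(F_l^c)\le4\,\mathbb P(\mathcal N(0,1)>3)<0.01$. Hence, for some $i$, the event
$$E=E_i\cap F_j\cap\{W_i(n)\le3\sqrt n\}$$
has probability at least $0.49$. It is independent of
$$H=\{W_i(v)-W_i(n)\le-19\sqrt n\ \text{ for all }v\in[2n,3n]\}.$$
By Brownian scaling, $\mathbb P(H)=p_0$ is a positive absolute constant.

Suppose $E\cap H$ occurs, and consider a round $t\le T'$ with $G_{i,t}\in[2n,3n]$. Then $G_{j,t}\ge n$, and
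$$\hat\theta_{i,t}\le B-\frac{16\sqrt n}{3n+1}\le B-\frac5{\sqrt n},\qquad\hat\theta_{j,t}\ge\Big(B-\frac3{\sqrt n}\Big)\frac n{n+1}\ge B-\frac4{\sqrt n}\ge\frac B2 .$$
So the round is settled with leader $j$. Each round adds at most $1$ to $G_i$. Therefore $G_{i,T'+1}>3n$ requires at least $n-1\ge n/2$ corrective rounds.

Take $c_0=p_0/10$. By Markov's inequality, the event $S=\{G_{i,T'+1}\le3n\}$ has
$$\mathbb P_{\theta^0}(S)\ge0.49p_0-2c_0\ge p_0/4 .$$
The event $S$ is determined by $U$, $Y_j$ and the restriction of $Y_i$ to $[0,3n]$. The Cameron–Martin formula and the Cauchy–Schwarz inequality give
$$\mathbb P_{\theta^0+\Delta e_i}(S)\ge e^{-3n\Delta^2}\,\mathbb P_{\theta^0}(S)^2\ge e^{-3}p_0^2/16 .$$
Under $\theta^0+\Delta e_i$, round $t$ has regret at least $\Delta(1-\phi_i(a_t))$. On $S$, at most $12n\le T'/2$ of the first $T'$ rounds have $\phi_i(a_t)>1/2$. The regret on $S$ is thus at least $\Delta T'/4$. □

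### A.2 The cost of following the index

**Lemma 2.** *Let $g$ belong to $\mathcal G_{\rm aff}$ or $\mathcal G_L$, and let $K$ be the corresponding constant from Section 4.3. Let $\zeta=u^\top z$ with $\|u\|=1$. Then, for $l\in\{1,2\}$,*
$$|\mathbb E\,\zeta\,\phi_l(g(z))|\le K\,\mathbb E\,\psi(g(z))+1/T .$$

*Proof.* First let $g$ be affine, with $g(z)\sim\mathcal N(\mu,\sigma^2)$. The case $\sigma=0$ is trivial. Otherwise put $s=\min\{\sigma,1/4\}$. The function $\phi_l$ is $2$-Lipschitz with values in $[0,1]$. Hence the standard deviation of $\phi_l(g)$, and with it the left side, is at most $2s$.

The points within $s/4$ of a peak form a set of length $s$, and the density of $g(z)$ is at most $0.4/\sigma$. So $\psi(g)\ge s/2$ with probability at least $0.6$, and
$$\mathbb E\,\psi(g)\ge0.3\min\{\sigma,1/4\}.\tag{A.1}$$
This proves the claim with $K=7$.

Now let $g$ be $L$-Lipschitz. By symmetry, take $l=2$. Let $\chi(a)=\min\{1,(2a+\frac12)_+\}$, which rises from $0$ to $1$ on $[-\frac14,\frac14]$. On that interval, $|\phi_2-\chi|\le\frac12\le\psi$. To its left $\phi_2-\chi=0$, and to its right $\phi_2-\chi=-\psi$. Thus $|\phi_2-\chi|\le\psi$ everywhere.

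Almost everywhere, $\|\nabla(\chi\circ g)\|\le2L\,\mathbf 1\{|g|\le\frac14\}\le4L\,\psi(g)$. Gaussian integration by parts gives $|\mathbb E\,\zeta\chi(g)|\le4L\,\mathbb E\psi(g)$. Finally, with $q=\sqrt{2\log T}$,
$$\mathbb E\,|\zeta|\psi(g)\le q\,\mathbb E\psi(g)+\mathbb E\big[|\zeta|\mathbf 1\{|\zeta|>q\}\big]\le q\,\mathbb E\psi(g)+1/T .$$
Adding the last two bounds completes the proof. □

Since $V_t$ is diagonal, a posterior critic has coordinates
$$\theta_{l,t}(z)=\hat\theta_{l,t}+w_l\zeta_l,\qquad w_l=\beta_t/\sqrt{1+G_{l,t}},$$
where $\zeta_1,\zeta_2$ are independent standard normal linear functions of $z$.

**Lemma 3.** *Let $C_0=\max\{64,4/c_0^2\}$, $0<B\le1/4$ and $\bar\beta\ge1$. Suppose a posterior critic has $\beta_t\le\bar\beta$ for all $t\le T'$, and that $C_0(K\bar\beta/B)^2\le n\le T'/24$. Then the hypotheses of Lemma 1 hold.*

*Proof.* Clearly $n\ge64/B^2$. In a settled round with leader $j$, we have $w_1,w_2\le\bar\beta/\sqrt n\le B/(8K)$. The constant actor $p_j$ scores $\hat\theta_{j,t}$. Near-optimality of $g_t$ and Lemma 2 give
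$$\begin{aligned}-\frac1T\le J_t(g_t)-\hat\theta_{j,t}&=-\hat\theta_{j,t}\,\mathbb E\psi(g_t)-(\hat\theta_{j,t}-\hat\theta_{i,t})\,\mathbb E\phi_i(g_t)+\sum_lw_l\,\mathbb E\,\zeta_l\phi_l(g_t)\\&\le-\frac B4\,\mathbb E\psi(g_t)-\frac1{\sqrt n}\,\mathbb E\phi_i(g_t)+\frac1T .\end{aligned}$$
Since $B/4\ge n^{-1/2}$, it follows that $\mathbb E(\psi+\phi_i)(g_t)\le2\sqrt n/T$. Wherever $\phi_i>0$, we have $\psi+\phi_i=1$. The round is therefore corrective with conditional probability at most $2\sqrt n/T$. The expected number of corrective rounds is at most $2\sqrt n\le c_0n$. □

### A.3 Proof of Theorem 1

**Part (a).** Apply Lemmas 3 and 1 with $\bar\beta=1$, $T'=T$, $n=49C_0/B^2$ and $\Delta=n^{-1/2}$. This gives regret at least $cBT$.

For the Bayesian claim, fix $n=64\cdot49\,C_0$, so that the lemmas apply to every $B\in[1/8,1/4]$. For each such $B$ and each $\Delta\in(0,n^{-1/2}]$, the regrets at $(B+\Delta,B)$ and $(B,B+\Delta)$ sum to at least $c_1\Delta T$. The prior density is bounded below on these parameters, and regret is nonnegative elsewhere. Integrating over $B$ and $\Delta$ proves the claim.

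**Part (b).** Let $T'=\lceil T/2\rceil$ and $\bar\beta=(B/K)^{1/2}T^{1/4}$. The hypothesis gives $\bar\beta\ge\sqrt{C\log T}$. For $d=2$ we have $\rho\le3\sqrt{\log T}$, so $\bar\beta\ge200\rho$ when $C$ is large.

*Case 1: $\beta_{T'}\le\bar\beta$.* Take $n=C_0(K\bar\beta/B)^2=C_0K\sqrt T/B$, which is at most $T'/24$ for large $C$. Lemmas 3 and 1 give regret at least
$$c_1T'/\sqrt n\ge c\,(B/K)^{1/2}T^{3/4}.$$

*Case 2: $\beta_{T'}>\bar\beta$.* Take $\theta^\star=(\varepsilon,0)$ with $\varepsilon=\bar\beta/(200\sqrt T)\le1$. This reward has barrier $0$. Consider a round $t\ge T'$ in which $\|\hat\theta_t-\theta^\star\|_{V_t}\le\rho$. Put $w=\max\{w_1,w_2\}$, so that $w\ge\bar\beta/\sqrt T$. Then
$$\|\hat\theta_t\|_\infty\le\varepsilon+\rho w/\beta_t\le0.01w,\qquad1/T\le0.01w .$$

The standard normal density exceeds $0.24$ on $[0,1]$, and $\int_0^1x\phi_2(x)\,dx=1/4$. Hence $\mathbb E\,\zeta\phi_2(\zeta)\ge0.06$. Testing the actors $g=\zeta_2$ and $g=-\zeta_1$, and using the independence of $\zeta_1$ and $\zeta_2$, we obtain
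$$J_t^\star\ge0.06w-\|\hat\theta_t\|_\infty\ge0.05w .$$

Let $m=1-\mathbb E\phi_1(g_t)$. Since $0\le\phi_2\le1-\phi_1\le1$, the Cauchy–Schwarz inequality gives $|\mathbb E\,\zeta_l\phi_l(g_t)|\le\sqrt m$ for both $l$. Therefore
$$0.04w\le J_t(g_t)\le0.01w+2w\sqrt m ,$$
so $m\ge2\cdot10^{-4}$. The conditional regret of the round is $\varepsilon m$. There are at least $T/2$ rounds with $t\ge T'$. By (2.1), the total regret is at least $c\varepsilon T$, which is of order $(B/K)^{1/2}T^{3/4}$. □

### A.4 Proof of Theorem 2

Let $n=(T\sqrt{\log T}/B)^{2/3}$. For large $C$, the hypothesis on $B$ implies
$$\max\{64/B^2,\ 4/c_0\}\le n\le T/24 .$$
Let $R_0$ be the regret under $\theta^0=(B,B)$. We bound the number of corrective rounds in terms of $R_0$.

Put $s_0=1/(48\sqrt{\log T})$. Call an actor with law $\mathcal N(\mu,\sigma^2)$ *narrow at the peak $p$* if $\sigma\le s_0$ and $|\mu-p|\le1/8$. Such an actor satisfies
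$$\mathbb P(|g(z)-p|>1/4)\le\mathbb P\big(|\mathcal N(0,1)|>6\sqrt{\log T}\big)\le T^{-18}.\tag{A.2}$$

*Actors that are not narrow.* If $\sigma>s_0$, then $\mathbb E\psi(g)\ge0.3s_0$ by (A.1). If $\sigma\le s_0$ and $\mu$ is more than $1/8$ from both peaks, then $\mathbb E\psi(g)\ge1/4-2s_0\ge0.3s_0$. Under $\theta^0$, a round has conditional regret $B\,\mathbb E\psi(g_t)$. The expected number of rounds with such an actor is therefore at most $160R_0\sqrt{\log T}/B$.

*Actors that are narrow at the leader.* By (A.2), such a round is corrective with conditional probability at most $T^{-18}$.

*Actors that are narrow at the other peak.* We show that these cannot be selected in a settled round with $\|\hat\theta_t\|\le T^5$. Suppose $j$ is the leader and $g=g_t$ is narrow at $p_i$. Consider the affine actor $g'=p_i+2(g-p_i)$. Whenever $|g(z)-p_i|\le1/4$, the shape of (4.2) gives
$$\phi(g'(z))+\phi(p_i)-2\phi(g(z))=0 .$$
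For all other $z$, this vector has norm at most $4$. Also $\mathbb E_z\|\theta_t(z)\|^2\le2T^{10}$. Centering implies that the constant actor $p_l$ scores $\hat\theta_{l,t}$. The Cauchy–Schwarz inequality and (A.2) now yield
$$J_t(g')-J_t(g)\ge J_t(g)-\hat\theta_{i,t}-6T^{-4}\ge\hat\theta_{j,t}-\hat\theta_{i,t}-\frac2T\ge\frac1{\sqrt n}-\frac2T>\frac1T .$$
This contradicts the near-optimality of $g$.

By (2.1), the expected number of rounds with $\|\hat\theta_t\|>T^5$ is at most $1$. Altogether, the expected number of corrective rounds is at most
$$160R_0\sqrt{\log T}/B+2 .$$
If $R_0\ge c_0nB/(320\sqrt{\log T})$, the theorem holds at $\theta^0$. Otherwise the display is at most $c_0n$, and Lemma 1 gives regret at least $c_1T/\sqrt n$. Both bounds are constant multiples of $B^{1/3}T^{2/3}(\log T)^{-1/6}$. □

## B Proof of the Upper Bound

### B.1 From smoothed slopes to heights

**Lemma 4.** *Let $h:\mathbb R\to[-H,H]$ be $\ell$-Lipschitz, let $r\ge1$, and let $\zeta\sim\mathcal N(0,1)$. Suppose that $|\mathbb E\,\zeta\,h(\mu+\sigma\zeta)|\le b$ whenever $\sigma>0$ and $[\mu-r\sigma,\mu+r\sigma]\subseteq[0,1]$. Then, for every integer $M\ge1$ and all $x,x'\in[0,1]$,*
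$$|h(x)-h(x')|\le4Mrb+4MHe^{-r^2/2}+2\ell\,2^{-M/2}.$$

*Proof.* Put $\sigma_m=2^{-m/2}/(4r)$ and $h_m(\mu)=\mathbb E\,h(\mu+\sigma_m\zeta)$. We have $h_m'(\mu)=\mathbb E\,\zeta h(\mu+\sigma_m\zeta)/\sigma_m$. Hence $h_m$ is $(b/\sigma_m)$-Lipschitz on $I_m=[r\sigma_m,1-r\sigma_m]$. Since $\sigma_m^2=2\sigma_{m+1}^2$, we also have
$$h_m(\mu)=\mathbb E\,h_{m+1}(\mu+\sigma_{m+1}\zeta).$$

Let $x_m=x+2^{-m/2}(\frac12-x)$. This point is at least $2r\sigma_m$ from both ends of $[0,1]$, and $|x_m-x_{m+1}|\le r\sigma_{m+1}$. When $|\zeta|\le r$, the points $x_m+\sigma_{m+1}\zeta$ and $x_{m+1}$ both lie in $I_{m+1}$, at distance at most $2r\sigma_{m+1}$. Using $\mathbb P(|\zeta|>r)\le e^{-r^2/2}$, we get
$$|h_m(x_m)-h_{m+1}(x_{m+1})|\le2rb+2He^{-r^2/2}.$$
Moreover, $|h_M(x_M)-h(x)|\le\ell\,2^{-M/2}$. Summing over $m=0,\dots,M-1$ bounds $|h(x)-h_0(\frac12)|$ by half the claimed quantity. The same bound holds for $x'$. □

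### B.2 The regret of one action

Fix a round $t$ with inflation $\beta\ge\beta_{\min}$ and $\|\hat\theta_t-\theta^\star\|_{V_t}\le\rho$. Let
$$\kappa=\frac{4Mr\rho}{\beta}=\frac{\beta_{\min}}{8\beta}\le\frac18 .$$
For $a\in\mathcal A$, define
$$\Gamma(a)=Q(a^\star)-Q(a),\qquad D_t(a)=J_t^\star-\hat Q_t(a),$$
$$\Omega_t(a)=\sup\big\{(\phi(y)-\phi(y'))^\top\eta:\ y,y'\in[a,a^\star],\ \|\eta\|_{V_t}\le\rho\big\}.$$
Constant actors are affine, so $D_t\ge0$ in every round. Also $\Omega_t\le2\rho$.

**Lemma 5.** *In such a round, every $a\in\mathcal A$ satisfies*
$$\Omega_t(a)\le2\kappa\,(D_t(a)+B)+3/T,\tag{B.1}$$
$$\Gamma(a)\le3D_t(a)+16\kappa B/L+21/T.\tag{B.2}$$

*Proof.* We drop the subscript $t$, and write $D,\Omega,\Gamma$ for the values at $a$. We begin with two observations.

First, the barrier condition and the choice $\eta=\theta^\star-\hat\theta$ give
$$\hat Q(y)\ge\hat Q(a)-B-\Omega\quad\text{for all }y\in[a,a^\star].\tag{B.3}$$

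Second, suppose $z\mapsto\gamma(u^\top z)$ belongs to the actor class for every unit vector $u$. Put $v=\mathbb E\,\zeta\phi(\gamma(\zeta))$. This actor scores $\mathbb E\hat Q(\gamma(\zeta))+v^\top Au$, and the maximum of $v^\top Au$ over $u$ is $\beta\|v\|_{V^{-1}}$. Hence
$$J^\star\ge\mathbb E\,\hat Q(\gamma(\zeta))+(\beta/\rho)\,|v^\top\eta|\quad\text{whenever }\|\eta\|_V\le\rho.\tag{B.4}$$

*Proof of (B.1).* Fix $\eta$ with $\|\eta\|_V\le\rho$, and let $h(x)=\phi(a+x(a^\star-a))^\top\eta$. Since $V\succeq I$, this function is bounded by $\rho$ and is $2\Lambda\rho$-Lipschitz.

Take $\mu,\sigma$ as in Lemma 4, and let $\gamma(\zeta)=a+(\mu+\sigma\zeta)(a^\star-a)$. This affine actor leaves the segment with probability at most $e^{-r^2/2}$. Since $|\hat Q|\le1+\rho\le2\rho$, (B.3) and the choice of $r$ give
$$\mathbb E\hat Q(\gamma)\ge\hat Q(a)-B-\Omega-1/T .$$
By (B.4), Lemma 4 applies with $b=(\rho/\beta)(D+B+\Omega+1/T)$. Each of its last two terms is at most $1/T$, by the choice of $M$ and $r$. Taking the supremum over $\eta$ gives
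$$\Omega\le\kappa\,(D+B+\Omega+1/T)+2/T .$$
Rearranging with $\kappa\le1/8$ proves (B.1).

*Proof of (B.2).* Let $e=Q-\hat Q$ and $\delta=e(a^\star)-e(a)$. Since $\hat Q(a^\star)\le J^\star$, we have $\Gamma\le D+\delta$. We may assume $\delta\ge0$. For $\mathcal G_{\rm aff}$, the claim follows from $\delta\le\Omega$ and (B.1).

For $\mathcal G_L$, use the $L$-Lipschitz ramp
$$\gamma(\zeta)=a+\min\{1,\tfrac12(1+L\zeta)_+\}\,(a^\star-a).$$
It equals $a$ for $\zeta\le-1/L$ and $a^\star$ for $\zeta\ge1/L$. The remaining interval has probability at most $1/L$. Using $\hat Q(a^\star)\ge\hat Q(a)-\delta$, (B.3), and $\mathbb E[\zeta\mathbf 1\{\zeta\ge1/L\}]\ge1/5$, we obtain
$$\mathbb E\hat Q(\gamma)\ge\hat Q(a)-\delta-\frac{B+\Omega}L,\qquad\mathbb E\,\zeta e(\gamma)=\mathbb E\,\zeta\big(e(\gamma)-e(a)\big)\ge\frac\delta5-\frac\Omega L .$$
Now (B.4) with $\eta=\theta^\star-\hat\theta$ gives
$$\frac\delta5-\frac\Omega L\le\frac\rho\beta\Big(D+\delta+\frac{B+\Omega}L\Big).$$
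Since $\rho/\beta\le\kappa/4\le1/32$, rearranging and applying (B.1) yields
$$\delta\le\tfrac32\kappa\,(D+B/L)+7\Omega/L\le2D+16\kappa B/L+21/T .$$
This proves (B.2). □

### B.3 Proof of Theorem 3

Let $\mathbb E_t$ denote expectation over $z_t$, given the history and $g_t$. We have $\mathbb E_z\|A_tz\|_{V_t}^2=d\beta_t^2$. Near-optimality of $g_t$ and the Cauchy–Schwarz inequality give, in every round,
$$\mathbb E_tD_t(a_t)\le\frac1T+\mathbb E_t\big[\phi(a_t)^\top A_tz_t\big]\le\frac1T+\beta_t\sqrt{d\;\mathbb E_t\|\phi(a_t)\|^2_{V_t^{-1}}}.\tag{B.5}$$
If $\beta_t=\beta$ for all $t\le n$, where $n\le T$, then (2.2) and another use of Cauchy–Schwarz give
$$\sum_{t\le n}\mathbb E\,D_t(a_t)\le1+\beta d\sqrt{2n\log(1+T/d)}.\tag{B.6}$$
Failure of the event in (2.1) adds at most $2$ to the regret.

**Part (a).** On the event in (2.1), sum (B.2) at $a=a_t$ over all rounds. Take expectations, and use $D_t\ge0$ and (B.6) with $n=T$. Since $16\kappa=2\beta_{\min}/\beta$, this is the stated bound.

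**Part (b).** Here $n\le T$ and $\beta=\beta_{\min}+B\sqrt n$. The argument of part (a) bounds the regret of the first $n$ rounds by $\widetilde O(d^{3/2}\sqrt n+dBn)$.

Now fix $s\le n<t$, and work on the event in (2.1). Since $V_s\preceq V_t$, we have $\|\theta^\star-\hat\theta_t\|_{V_s}\le\rho$. Hence, for every $a$,
$$\Gamma(a)\le D_t(a)+\Omega_s(a),\qquad D_s(a)\le D_s(a^\star)+\Gamma(a)+\Omega_s(a).$$
Substitute both inequalities into (B.1) for round $s$. Using $\kappa\le1/8$, we get
$$\Omega_s(a)\le4\kappa\,\big(D_s(a^\star)+D_t(a)+B\big)+6/T .$$
Also, $Q(a_s)\le Q(a^\star)$ and (B.1) imply
$$D_s(a^\star)\le D_s(a_s)+\Omega_s(a_s)\le2D_s(a_s)+B+3/T .$$
Combining these bounds at $a=a_t$ gives
$$\Gamma(a_t)\le2D_t(a_t)+\frac{\beta_{\min}}\beta\big(D_s(a_s)+B\big)+\frac8T .$$

Average over $s\le n$ and take expectations. Since $\beta_t=0$, (B.5) gives $\mathbb ED_t(a_t)\le1/T$. By (B.6) and $B/\beta\le n^{-1/2}$, each round after $n$ has regret $\widetilde O(d^{3/2}/\sqrt n)$. The total regret is therefore
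$$\widetilde O\big(d^{3/2}(\sqrt n+Bn+T/\sqrt n)\big)=\widetilde O\big(d^{3/2}B^{1/3}T^{2/3}\big).\qquad\square$$
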